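# Nonparametric likelihood for Fréchet means at every distribution: what is special about spheres

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference on a Fréchet mean is complicated by smeariness, non-uniqueness and spurious critical points. This article asks whether one test can be valid for all distributions and, at each distribution, nearly as powerful as a test designed for it. For independent and identically distributed data on a round sphere of any fixed dimension, the answer is yes. The nonparametric likelihood ratio statistic for the hypothesis that a point is a global Fréchet mean is at most of order $\log^4(n/\alpha)$, with probability $1-\alpha$, under every null distribution. This yields confidence sets, composite tests and two-sample tests that are valid in finite samples and optimal at every distribution, up to a polylogarithmic factor in the sample size. The answer is no on real and complex projective spaces of projective dimension at least two, on closed manifolds of dimension at least two that are not simply connected, and for the Fréchet median on spheres of dimension at least two. There, every valid test loses a polynomial factor at some distributions. Among closed surfaces, the answer is yes exactly for round spheres.

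Keywords: empirical likelihood; Fréchet mean; Hellinger distance; instance optimality; smeariness

## 1 Introduction

The Fréchet mean, a minimizer of the expected squared geodesic distance, is the basic location parameter for data on a manifold. Standard inference rests on the central limit theorem of Bhattacharya and Patrangenaru (2005), which needs a unique mean and a nonsingular Hessian. Both conditions can fail on a sphere. The sample mean may converge slowly, a phenomenon called smeariness (Hotz and Huckemann, 2015; Eltzner and Huckemann, 2019). Near a distribution with several means, no estimator is uniformly consistent (Hundrieser, Eltzner and Huckemann, 2024).

Kurisu and Otsu (2026) showed that empirical likelihood built on the first-order condition has a chi-squared limit whatever the Hessian is. Three issues remain. Their confidence sets also pick up other critical points. Their composite and two-sample tests require smeariness to be absent or its degree to be available. And correct size does not tell us whether another valid procedure could be much more informative. These issues are parts of one question: is there a procedure that is valid for every distribution and, at every distribution, almost as powerful as an oracle that knows it?

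The answer depends on the manifold. Let $h_p(P)$ be the Hellinger distance from $P$ to the distributions that have $p$ as a Fréchet mean. An oracle can reject $p$ when $nh_p^2(P)$ is large, and no valid test can do so reliably when it is small. Our results are as follows.

- On the sphere $\mathbb S^m$, a likelihood ratio test is valid at every distribution and rejects once $nh_p^2(P)$ exceeds a constant multiple of $\log^4 n$ (Theorems 1 and 2). Nothing is assumed about uniqueness, the Hessian, the support, atoms or densities. The guarantee extends to confidence sets for the whole mean set and to arbitrary hypotheses about the means of several samples.
- On $\mathbb RP^k$ and $\mathbb CP^k$ with $k\ge2$, and at any point of a closed manifold of dimension $m\ge2$ whose cut locus has positive $(m-1)$-dimensional measure, every valid test has asymptotically trivial power at some distributions with $nh_p^2(P)\ge n^\gamma$, for a constant $\gamma>0$ (Theorem 3). The same holds for the median on $\mathbb S^m$, $m\ge2$.

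The difficulty is that being a global minimizer imposes infinitely many moment inequalities. In the second group of cases, they can combine into arbitrarily many moment equalities on the support of the data. On the sphere this is prevented by a reflection inequality, (12) below, which compares any mixture of competing points with a single mirror image of $p$.

The closest work on inference without uniqueness is Miyazaki (2026), who inverts pairwise risk comparisons. He obtains asymptotic coverage under Donsker conditions and contraction rates under margin conditions. Takatsu and Kuchibhotla (2025) construct honest confidence sets for general stochastic optimization by sample splitting, with diameter bounds under conditions of the kind used for rates of M-estimators. Blanchard and Jaffe (2025) estimate the mean set, and Bharath et al. (2024) develop empirical likelihood on open books. Our guarantee differs from these by matching an oracle at each distribution. The benchmark goes back to Le Cam (1973) and Donoho and Liu (1991). Compton and Valiant (2025) study when it is attainable for location on the real line.

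Section 2 introduces the benchmark and the likelihood. Section 3 treats spheres, Section 4 gives the impossibility results, and Section 5 concludes. All proofs are in the Appendix.

**Notation**

Throughout, $\mathcal M$ is a closed connected smooth Riemannian manifold of dimension $m$ with geodesic distance $d$. The sample $X_1,\dots,X_n$, $n\ge2$, is independent with common Borel distribution $P$ and empirical measure $P_n$. We write $Pf=\int f\,dP$. Let $A(P,Q)=\int\sqrt{dP\,dQ}$ and $h^2=1-A$. Then $h$ is a metric, and the total variation distance satisfies $h^2\le \mathrm{TV}\le\sqrt2\,h$.

## 2 Background

### 2.1 Fréchet means and the oracle benchmark

Let $\rho_q=d^2(q,\cdot)$ and $F_P(q)=P\rho_q$, and let $E(P)$ be the set of minimizers of $F_P$. For $p\in\mathcal M$, define

$$\mathcal P_p=\{Q:p\in E(Q)\},\qquad h_p(P)=\inf_{Q\in\mathcal P_p}h(P,Q).$$

A test of $H_0:p\in E(P)$ has level $\alpha$ if its rejection probability is at most $\alpha$ throughout $\mathcal P_p$. The following is a form of Le Cam's (1973) testing bounds.

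**Proposition 1.** *Every level $\alpha$ test has power at most $\alpha+\sqrt{2nh_p^2(P)}$ at $P$. If $nh_p^2(P)>\log(1/\alpha)$, then some level $\alpha$ test, depending on $P$, has power at least $1-\alpha$ at $P$.*

Thus an oracle needs about $h_p^{-2}(P)$ observations to reject $p$.

### 2.2 Empirical likelihood

Following Owen (2001), we maximize the nonparametric likelihood under the null hypothesis:

$$L_n(p)=2n\inf_{Q\in\mathcal P_p}\mathrm{KL}(P_n\|Q).\tag{1}$$

Without ties, this is $-2\sup_{Q\in\mathcal P_p}\sum_i\log(nQ\{X_i\})$. It differs from the statistic of Kurisu and Otsu (2026) in two ways: $p$ must be a global minimizer of $F_Q$, and $Q$ may put mass outside the sample. We also use the Hellinger version, in the spirit of Kitamura, Otsu and Evdokimov (2013):

$$H_n(p)=4nh_p^2(P_n)\le L_n(p).\tag{2}$$

The inequality follows from $\mathrm{KL}\ge2h^2$.

Let $f_q=\rho_q-\rho_p$, and let $\mathcal C_p$ be the cone of finite sums $\sum_j\lambda_jf_{q_j}$ with $\lambda_j\ge0$. Then $Q\in\mathcal P_p$ if and only if $Qf\ge0$ for all $f\in\mathcal C_p$. Both statistics have dual forms of a familiar type; see Honda and Takemura (2010) for a single inequality.

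**Lemma 1.** *With $f$ ranging over the elements of $\mathcal C_p$ such that $f<1$ on $\mathcal M$,*

$$L_n(p)=2\sup_f\sum_{i=1}^n\log(1-f(X_i)),\qquad \{1-h_p^2(P)\}^2=\inf_fP\frac1{1-f}.\tag{3}$$

## 3 Results for spheres

In this section $\mathcal M=\mathbb S^m$ with $m\ge1$, $\alpha\in(0,1)$ is arbitrary, and $C$ is a sufficiently large constant depending only on $m$. The first theorem takes the place of Wilks' theorem.

**Theorem 1.** *For every distribution $P$ on $\mathbb S^m$ and every $p\in E(P)$,*

$$\mathbb P\{L_n(p)>C\log^4(n/\alpha)\}\le\alpha.$$

The second gives power and coverage simultaneously in $p$.

**Theorem 2.** *For every distribution $P$ on $\mathbb S^m$, with probability at least $1-\alpha$,*

(i) *$H_n(p)\ge nh_p^2(P)-C\log(n/\alpha)$ for all $p\in\mathbb S^m$, and*

(ii) *$H_n(p)\le C\log^4(n/\alpha)$ for all $p\in E(P)$.*

Define the oracle sets $O_P(t)=\{p:nh_p^2(P)\le t\}$. By Proposition 1, any confidence set that covers each mean of each distribution with probability $1-\alpha$ must contain any given point of $O_P(t)$ with $P$-probability at least $1-\alpha-\sqrt{2t}$. The next corollary matches this bound up to a polylogarithmic factor in $t$.

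**Corollary 1.** *Let $\tau=C\log^4(n/\alpha)$ and $CS=\{p:H_n(p)\le\tau\}$. For every $P$ on $\mathbb S^m$,*

$$\mathbb P\{E(P)\subset CS\subset O_P(2\tau)\}\ge1-\alpha.$$

*The subset $\{p:L_n(p)\le\tau\}$ covers each fixed mean with probability at least $1-\alpha$.*

Now take $k$ independent samples, of sizes $n_l\in[2,n]$, from distributions $P^{(l)}$ on $\mathbb S^m$. For an arbitrary nonempty $\Theta\subset(\mathbb S^m)^k$, let $H_0$ state that $E(P^{(1)})\times\dots\times E(P^{(k)})$ meets $\Theta$. Composite hypotheses correspond to $k=1$. The two-sample problem corresponds to $k=2$ with $\Theta$ the diagonal. Put

$$\Delta=\inf_{(p_1,\dots,p_k)\in\Theta}\sum_{l=1}^k n_lh_{p_l}^2(P^{(l)}).$$

**Corollary 2.** *Let $\tau=Ck\log^4(kn/\alpha)$, and reject when $\inf_\Theta\sum_lH^{(l)}_{n_l}(p_l)>\tau$. This test has level $\alpha$ over all null distributions, and power at least $1-\alpha$ whenever $\Delta>2\tau$. Every test of level $\alpha$ has power at most $\alpha+\sqrt{2\Delta}$.*

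In particular, the samples may have different and unknown orders of smeariness, or several means each.

**Remark 1.** [Rates] Suppose $F_P(q)-\min F_P\ge c\,d(q,E(P))^r$ for all $q$, where $c>0$ and $r>1$. The function $F_Q-F_P$ has Lipschitz constant $O(h(P,Q))$. Hence every mean of $Q$ is within $O(h(P,Q)^{1/(r-1)})$ of $E(P)$. For fixed $\alpha$, Corollary 1 therefore gives the radius $O((n^{-1}\log^4n)^{1/(2r-2)})$. Up to logarithms, this is the rate in Eltzner and Huckemann (2019).

**Remark 2.** [Removing spurious components] Intersect the chi-squared confidence set of Kurisu and Otsu (2026) with $\{p:L_n(p)\le\log^5n\}$. By Theorem 1 with $\alpha=1/n$, the coverage probability changes by at most $1/n$ for large $n$, uniformly in $P$. Exact asymptotic coverage is therefore retained wherever their theorem applies. By Theorem 2, the intersection lies in $O_P(2\log^5n)$ with probability tending to one. This rule does not require the value of $C$.

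## 4 Other manifolds and the median

The conclusions of Section 3 fail on many other spaces, and no other statistic can restore them.

**Theorem 3.** *Fix $p\in\mathcal M$ and suppose that one of the following holds.*

(a) *$m\ge2$, and the cut locus of $p$ has positive $(m-1)$-dimensional Hausdorff measure.*

(b) *$\mathcal M=\mathbb RP^k$ or $\mathbb CP^k$ with the standard metric, and $k\ge2$.*

(c) *$\mathcal M=\mathbb S^m$ with $m\ge2$, and $\rho_q=d(q,\cdot)$ replaces $d^2(q,\cdot)$ in all definitions.*

*Then there are $\gamma>0$ and, for all large $n$, a distribution $Q_n$ with $E(Q_n)=\{p\}$ and a finite set $\mathcal A_n$ of distributions, such that*

$$\min_{P\in\mathcal A_n}nh_p^2(P)\ge n^\gamma,\qquad \mathrm{TV}\Big(Q_n^{\otimes n},\ |\mathcal A_n|^{-1}\sum_{P\in\mathcal A_n}P^{\otimes n}\Big)\to0.$$

*In case (b), there is a fixed $r>0$ such that the first inequality also holds with $p$ replaced by any $p'$ with $d(p,p')\le r$.*

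So every level $\alpha$ test has power at most $\alpha+o(1)$ at some $P\in\mathcal A_n$, although an oracle would reject with $O(n^{1-\gamma})$ observations. This holds even if validity is required only at distributions with a unique mean. In case (b), at some $P\in\mathcal A_n$, a valid confidence set must with probability at least $1-\alpha-o(1)$ contain a point at distance at least $r$ from $O_P(n^\gamma/2)$.

Say that $\mathcal M$ *admits adaptive tests* if for each $p$ there is a constant $K$ with the following property: for all large $n$, some test of level $1/4$ has power at least $3/4$ at every $P$ with $nh_p^2(P)\ge\log^Kn$.

**Corollary 3.** *For the Fréchet mean:*

(i) *A closed surface admits adaptive tests if and only if it is a round sphere.*

(ii) *A closed manifold of dimension at least two that is not simply connected does not admit adaptive tests.*

(iii) *Kendall's planar shape space with $k\ge3$ landmarks admits adaptive tests if and only if $k=3$.*

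## 5 Conclusion

On spheres, the nonparametric likelihood gives inference on Fréchet means that is valid and optimal up to logarithms at every distribution. On the spaces in Theorem 3, no method does. We have not optimized $C$, the power of the logarithm, or $\gamma$. The distributions used in Theorem 3 are singular and depend on $n$, so the theorem leaves room for positive results on smaller classes. It remains open whether round spheres are the only closed manifolds of dimension at least three that admit adaptive tests.

## A Appendix

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. In Sections A.2–A.4, constants depend only on $m$. In Section A.5 they depend on $\mathcal M$ and $p$.

### A.1 Proofs of Lemma 1 and Proposition 1

If $Q\in\mathcal P_p$ and $f\in\mathcal C_p$ with $f<1$, then $Q(1-f)\le1$. Jensen's inequality gives $P_n\log(1-f)\le\mathrm{KL}(P_n\|Q)$. The Cauchy–Schwarz inequality gives

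$$A^2(P,Q)\le P[(1-f)^{-1}]\,Q(1-f).\tag{4}$$

This proves one direction of each identity in (3).

For the converse, let $U(Q)$ be $P_n\log w$ or $2P\sqrt w$, where $w$ is the density of the absolutely continuous part of $Q$ with respect to $P_n$ or $P$. Both functionals are concave, increasing and weakly upper semicontinuous. Maximize $U$ over measures of mass at most one, subject to $Qf_q\ge0$ for $q$ in a finite subset of $\mathcal M\setminus\{p\}$. Since $f_q(p)>0$, any missing mass can be placed at $p$. By compactness, the maxima decrease to $\sup_{\mathcal P_p}U$ as the finite set grows.

Slater's condition holds at $\delta_p/2$ plus a small multiple of $P_n$ or $P$. So each maximum equals $\sup_Q\{U(Q)+\beta-Q(\beta-f_0)\}$, taken over all finite measures, for some $\beta\ge0$ and $f_0\in\mathcal C_p$. Finiteness forces $f_0\le\beta$. It also forces $\beta>0$, since $f_0(p)\le0$ implies $f_0=0$. Put $f=f_0/\beta$. Maximizing pointwise in $w$ gives, in the two cases,

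$$\beta-1-\log\beta-P_n\log(1-f)\ge-P_n\log(1-f),$$
$$\beta+\beta^{-1}P[(1-f)^{-1}]\ge2\{P[(1-f)^{-1}]\}^{1/2}.$$

Replacing $f$ by $\theta f$ and letting $\theta\uparrow1$ proves Lemma 1.

The first claim of Proposition 1 follows from $\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\le\sqrt{2nh^2(P,Q)}$. For the second, use (3) to choose $f$ with $P[(1-f)^{-1}]\le\alpha^{2/n}$, and reject when $\prod_i(1-f(X_i))\ge1/\alpha$. Markov's inequality bounds both error probabilities by $\alpha$. ∎

### A.2 Loss differences on the sphere

Fix $p\in\mathbb S^m\subset\mathbb R^{m+1}$. For a datum $x$ and a point $q$, put

$$y=-x,\quad z=y-p,\quad \xi=q-p,\quad s=\|z\|,\quad t=\|\xi\|,\quad a=\|z-\xi\|.$$

Then $\rho_q(x)=\nu(a)$, where $\nu(a)=4\arccos^2(a/2)$ is smooth on $[0,2]$. For $a=2\cos(\vartheta/2)$ we have $-\nu'(a)=2\vartheta/\sin(\vartheta/2)$. So $\nu$ is convex and $4\le-\nu'\le2\pi$. Hence

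$$f_q=\tilde\kappa\,(s-a)\quad\text{for some }\tilde\kappa\in[4,2\pi].\tag{5}$$

With $\kappa=-\nu'(s)$, we also have $f_q=\kappa(s-a)+\omega_q$, where $0\le\omega_q\lesssim(a-s)^2\le t^2$. Note that $s^2-a^2=2\langle\xi,y\rangle$ and $a+s\asymp s+t$. On $\{s>0\}$, this gives two decompositions:

$$f_q=\frac{\kappa\langle\xi,y\rangle}s+B_q,\qquad B_q=\frac{\kappa(a-s)^2}{2s}+\omega_q\asymp\frac{(a-s)^2}s\asymp\frac{\langle\xi,y\rangle^2}{s(s+t)^2},\tag{6}$$

$$f_q=\frac{\kappa\langle\xi,z\rangle}s-D_q,\qquad D_q=\kappa\Gamma(\xi)-\omega_q,\qquad\Gamma(\xi)=a-s+\frac{\langle\xi,z\rangle}s\ge0.\tag{7}$$

We record two consequences. First, every $P\in\mathcal P_p$ satisfies

$$P\{s\le r\}\lesssim r\quad\text{for all }r>0.\tag{8}$$

For $r<1/2$, take $q_+$ and $q_-$ symmetric about $p$ with $t=4r$. Then $\xi_++\xi_-=-t^2p$, so (7) gives $f_{q_+}+f_{q_-}\le Cr^2$ on $\{s>0\}$. By (5), the same sum is at most $-16r$ on $\{s\le r\}$. Its expectation is nonnegative, which proves (8).

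Second, associate with $f=\sum_j\lambda_jf_{q_j}\in\mathcal C_p$ the vector $v=\sum_j\lambda_j\xi_j$. Then $-2\langle p,v\rangle=\sum_j\lambda_jt_j^2$. If $v\ne0$, evaluating (6) at $y=v/\|v\|$ gives

$$2\|v\|\le\sup_{s\ge\sqrt2}f.\tag{9}$$

### A.3 Proof of Theorem 1

We bound each function $\log(1-f)$ in (3) by a combination of logarithms from a fixed finite-dimensional family, with total weight $O(\log^3N)$. Here $N$ is any number larger than a constant depending on $m$.

Let $\eta=N^{-14m-2}$. Call $f\in\mathcal C_p$ *tame* if

$$f=\eta\sum_{j=1}^Jf_{q_j},\qquad 0\le J\le\eta^{-2},\qquad t_j\ge\eta,\qquad\|v\|\le1.$$

The points $q_j$ may repeat.

**Lemma 2.** *For each $f\in\mathcal C_p$ with $f\le1$, there is a tame $f'$ with $|f-f'|\le1/N$ on $\{s\ge1/N\}$.*

*Proof.* Write $q_j=\exp_p(\tau_jb_j)$ with $\|b_j\|=1$ and $\tau_j=d(p,q_j)$. Then $\sum_j\lambda_j\tau_j^2=f(p)\le1$, and $\|v\|\le1/2$ by (9). On $\{s\ge1/N\}$, for $\tau\le1/(2N)$, Taylor's theorem gives

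$$f_{\exp_p(\tau b)}=\tau S_1(b)+\tau^2S_2(b)+O(N^2\tau^3),$$

where $S_1$ is linear in $b$ and $|S_2|\lesssim N$.

Let $\delta=N^{-4}$. Replace each term with $\tau_j<\delta$ by $\lambda_j(\tau_j/\delta)^2f_{\exp_p(\delta b_j)}$. This subtracts $S_1(e)+O(N^2\delta)$ from $f$, where

$$e=\sum_{\tau_j<\delta}\lambda_j(\tau_j-\tau_j^2/\delta)b_j.$$

The tangential part of $v$ is $\sum_j\lambda_j\sin(\tau_j)b_j$, so the two bounds above imply $\|e\|\lesssim1/\delta$. If $e\ne0$, add the term $\delta^{-2}\|e\|f_{\exp_p(\delta^2e/\|e\|)}$, which equals $S_1(e)+O(N\delta)$.

All points now lie in $\{q:d(p,q)\ge\delta^2\}$, and the total weight is $O(N^{12})$. Move them to an $N^{-14}$-net of this set with $O(N^{14m})$ points. Merge equal points and round the weights down to multiples of $\eta$. The total error from all steps is $O(N^{-2})$. The resulting $f'$ has $J\le\eta^{-2}$ and $t_j\ge\eta$. It is at most 2 on $\{s\ge1/N\}$, so its vector has norm at most one by (9). ∎

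The next lemma bounds total sensitivities, in the sense of Langberg and Schulman (2010). Its peeling step is due to Varadarajan and Xiao (2012).

**Lemma 3.** *Let $q_1,\dots,q_J$ be the points of a tame function, and put $\Gamma_j^+=\Gamma(\xi_j)+t_j^2$. There are numbers $\sigma_j\ge1/J$ with $\sum_j\sigma_j\lesssim\log^3N$ such that, on $\{s>0\}$,*

$$B_{q_j}\le\sigma_j\sum_iB_{q_i},\qquad\Gamma_j^+\le\sigma_j\sum_i\Gamma_i^+.$$

*Proof.* It suffices to show that every nonempty subfamily of either family has a *core* of $O(\log^2N)$ members, whose sum, times a constant $C$, dominates each member pointwise. Indeed, remove cores one after another. A member of the $l$-th core is dominated by each of the first $l$ cores, so we may take $\sigma_j=C/l$. These numbers sum to $O(\log^2N\log 2J)$. Finally, add the numbers obtained for the two families.

Every finite set in $\mathbb R^{m+1}$ contains a basis of its span in which all its members have coefficients in $[-1,1]$: take a basis of maximal volume. Call it a spanner. The square of any seminorm at any member is at most $m+1$ times the sum of its squares over the spanner. For the functions $B_q$, group the points by the dyadic size of $t$ and take a spanner of the vectors $\xi$ in each group. By (6), their union is a core.

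For the functions $\Gamma^+$, partition $\{\eta\le\|\xi\|\le2\}$ into $O(\log N)$ cells, each of diameter at most one quarter of its distance from the origin. Work in one cell. Let $\xi_*$ be a member of largest norm $t_*$, and put $a_*=\|z-\xi_*\|$. Let $u(\xi)$ be the distance from $\xi$ to the line $\mathbb Rz$, which is a seminorm, and let $b=s-\langle\xi,z\rangle/s$. Since $a^2=b^2+u^2$,

$$\Gamma(\xi)=a-b=\frac{u^2(\xi)}{a+|b|}+2\max(-b,0)=\frac{(t+s-a)(t+a-s)}{2s},$$

with $0/0=0$. Also $t+s-a=2(st+\langle\xi,z\rangle)/(t+s+a)$. It follows that

$$\Gamma(\xi_*)\ge(a_*+t_*-s)/8\quad\text{if }s\le2t_*\text{ and }\langle\xi_*,z\rangle\ge-st_*/4.\tag{10}$$

For $\xi\ne\xi_*$, put $Y(\xi)=u^2(\xi)/(a_*+\|\xi-\xi_*\|)$. We claim that

$$Y(\xi)/2\le\Gamma(\xi)\lesssim\Gamma(\xi_*)+Y(\xi).\tag{11}$$

The first inequality follows from $|b|\le a\le a_*+\|\xi-\xi_*\|$. For the second there are two cases.

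- If $a<a_*/2$, then $a_*\le2\|\xi-\xi_*\|\le t_*/2$ and $s\le t_*+a_*/2$. So (10) applies and gives $\Gamma(\xi_*)\ge a_*/16$, while $\Gamma(\xi)\le2a\le a_*$.
- If $a\ge a_*/2$, then $a_*+\|\xi-\xi_*\|\le5a$, so $u^2/(a+|b|)\le5Y(\xi)$. If also $b<0$, then $s<t_*$ and $\langle\xi,z\rangle>0$. So (10) applies and gives $-b\le t_*-s\le8\Gamma(\xi_*)$.

Since $\Gamma$ is 2-Lipschitz in $\xi$, members with $\|\xi-\xi_*\|\le\eta^2$ have $\Gamma^+\lesssim\Gamma(\xi_*)+t_*^2$. Divide the others into $O(\log N)$ groups by the dyadic size of $\|\xi-\xi_*\|$. Within a group, the denominator of $Y$ varies by a factor of at most two. By (11), $\xi_*$ and one spanner from each group form a core for the cell. ∎

Let $\mathcal U$ consist of the functions on $\{s>0\}$ that are at least $-1/2$ and have one of the forms

$$\lambda f_q,\qquad\Big(\lambda f_q+\frac{\kappa\langle e,y\rangle}s\Big)1\{s>R\},\qquad\Big(\lambda f_q+\frac{\kappa\langle e,z\rangle}s\Big)1\{s\le R\}.$$

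Here $q\in\mathbb S^m$, $|\lambda|\le N^K$, $\|e\|\le N^K$, and $R\in[N^{-K},1]$ is a power of two, for a large constant $K$. For each $R$, these functions are Lipschitz in $(q,\lambda,e)$ in the supremum norm, with constant $N^{O(1)}$. So $\mathcal U$ has a $1/N$-net of size $N^{O(1)}$.

**Lemma 4.** *For each tame $f$, there are finitely many $u_i\in\mathcal U$ and $\beta_i>0$, and a function $\tilde f\in\mathcal C_p$, such that $\sum_i\beta_i\lesssim\log^3N$, $\sum_i\beta_iu_i=-\tilde f$ on $\{s>0\}$, and*

$$\log(1-f)\le\sum_i\beta_i\log(1+u_i)\quad\text{on }\{s>0,\ f<1\}.$$

*Proof.* The case $J=0$ is trivial, so let $J\ge1$.

*Step 1: reflection.* Put

$$V=\|v\|\le1,\qquad T=\eta\sum_jt_j^2=-2\langle p,v\rangle\in[\eta^3,2V],\qquad\theta=T/V^2.$$

The point $q^\circ=p+\theta v$ is the reflection of $p$ in the hyperplane $v^\perp$. It lies on the sphere, with $t^\circ=\theta V=T/V$. Define $g=f_{q^\circ}/\theta\in\mathcal C_p$. This function has the same vector $v$ as $f$, and $|g|\le2\pi V$ by (5).

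Let $R$ be the power of two in $(t^\circ/8,t^\circ/4]$. Call $\{0<s\le R\}$ the near region and $\{s>R\}$ the far region.

In the near region, $a^\circ-s\ge t^\circ/2$. So $g\le-2V$ by (5), and $f\le CV$ by (7).

In the far region, put $\ell=\kappa\langle v,y\rangle/s$ and $B=\eta\sum_jB_{q_j}$. We have $\ell=\kappa(s-a^\circ)(s+a^\circ)/(2s\theta)$ and $a^\circ\le9s$. By (5), $\ell$ and $g$ therefore have the same sign, and $|\ell|\asymp|g|$. By (6),

$$f=\ell+B,\qquad0\le B\lesssim T/s\lesssim V,\qquad0\le g-\ell=B_{q^\circ}/\theta\lesssim\theta g^2/s\lesssim g^2/V.$$

We claim that, in both regions,

$$\frac{g^2}{4\pi}\le V(f-g)+Cf^2.\tag{12}$$

In the near region,

$$V(f-g)+f^2\ge V|g|-V^2/4\ge V|g|/2\ge g^2/(4\pi).$$

In the far region, fix $K_1\ge2$ with $|g|\le K_1|\ell|$. If $|g|\le K_1|f|$, then (12) follows from $V(f-g)\ge-Cg^2$. If $|g|>K_1|f|$, then $g<0$, because $g>0$ would give $g\le K_1\ell\le K_1f$. Hence $f-g\ge|g|/2$, and (12) follows again.

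*Step 2: a bound on the logarithm.* Let $\chi(u)=\min(u^2,|u|)$ and $W=|f|+|g|$. Since $V$ and $g$ are bounded, (12) remains true with $\chi(f)$ in place of $f^2$, after enlarging $C$. Also $\log(1-f)\le-f-\chi(f)/4$ when $f<1$. For a small constant $\epsilon\le1/2$, put

$$\tilde f=(1-\epsilon V)f+\epsilon Vg\in\mathcal C_p.$$

As $f-\tilde f=\epsilon V(f-g)$, we obtain, for a constant $c_0>0$,

$$\log(1-f)\le-\tilde f-\frac{\epsilon g^2}{4\pi}-\frac{\chi(f)}8\le-\tilde f-c_0\chi(W).\tag{13}$$

*Step 3: splitting.* By (6) and (7), $-\tilde f=\sum_ir_i$, where the pieces $r_i$ are $-\epsilon Vg$ and $1-\epsilon V$ times each of

$$-\ell\,1_{\rm far},\qquad-\frac{\kappa\langle v,z\rangle}s1_{\rm near},\qquad-\eta B_{q_j}1_{\rm far},\qquad\eta D_{q_j}1_{\rm near}\qquad(j\le J).$$

The three pieces not indexed by $j$ are $O(|g|)$. In the far region, $B\lesssim\min(1,W)$. In the near region, (7) gives $\eta\sum_j\Gamma_j^+\lesssim|f|+V\lesssim W$. Moreover $|D_{q_j}|\lesssim\Gamma_j^+$ and $D_{q_j}\ge-Ct_j^2$.

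Assign a large constant to each of the first three pieces. To the pieces indexed by $j$, assign a large multiple of $\sigma_j+\eta t_j^2$, with $\sigma_j$ from Lemma 3. We obtain numbers $\sigma_i'\ge1/J$ with $\sum_i\sigma_i'\lesssim\log^3N$, and a constant $C_1$, such that

$$|r_i|\le\sigma_i'W,\qquad r_i\ge-\sigma_i',\qquad\sum_i|r_i|\le C_1W,\qquad\sum_i\max(-r_i,0)\le C_1.\tag{14}$$

For a constant $G\ge8$ to be chosen, put $\beta_i=G\sigma_i'$ and $u_i=r_i/\beta_i$. Then $u_i\in\mathcal U$.

*Step 4: comparison.* Since $f\le C$ and $|g|\le C$, we have $-\tilde f\ge W/4$ when $W$ exceeds a large constant $W_0\ge1$. At such points use $\log(1+u)\ge2u$ for the negative $u_i$, and concavity on $[0,W/G]$ for the positive ones. By (14),

$$\sum_i\beta_i\log(1+u_i)\ge\frac G4\log\Big(1+\frac WG\Big)-2C_1\ge2\log\Big(1+\frac W8\Big)-2C_1.$$

For $W_0$ large enough, independently of $G$, this is at least $\log(1+W)\ge\log(1-f)$.

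Where $W\le W_0$, use $\log(1+u)\ge u-u^2$ and (14) to get

$$\sum_i\beta_i\log(1+u_i)\ge-\tilde f-C_1W^2/G.$$

Here $\chi(W)\ge W^2/W_0$. So the conclusion follows from (13) once $G\ge C_1W_0/c_0$. ∎

To prove Theorem 1, take $N=K_2n/\alpha$ with $K_2$ large. By (8), all observations lie in $\{s\ge1/N\}$ with probability at least $1-\alpha/2$. For $u\in\mathcal U$, we have $\mathbb E\prod_l(1+u(X_l))\le e^{nPu}$. By Markov's inequality and a union bound over the net, with probability at least $1-\alpha/2$,

$$nP_n\log(1+u)\le nPu+C\log N\quad\text{for all }u\in\mathcal U.$$

Suppose both events occur, and let $f\in\mathcal C_p$ with $f<1$. Apply Lemma 2 to $f/2$, and Lemma 4 to the resulting tame $f'$. At each observation,

$$\log(1-f)\le2\log(1-f/2)\le2\log(1-f')+8/N.$$

Therefore

$$nP_n\log(1-f)\le-2nP\tilde f+2C\log N\sum_i\beta_i+8\le C'\log^4N,$$

because $P\tilde f\ge0$. Lemma 1 completes the proof. ∎

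### A.4 Proofs of Theorem 2 and Corollaries 1 and 2

**Lemma 5.** *For all distributions $P$ and points $p,p'$ on $\mathbb S^m$, $|h_p(P)-h_{p'}(P)|\lesssim d(p,p')^{1/6}$.*

*Proof.* Let $d(p,p')=r^3$ with $r$ small, and let $Q\in\mathcal P_p$. It suffices to find $Q'\in\mathcal P_{p'}$ with $\mathrm{TV}(Q,Q')\lesssim r$.

Take a rotation that sends $p$ to $p'$ and moves every point by at most $r^3$. Let $Q_0\in\mathcal P_{p'}$ be the rotated measure. Let $Q_1$ be obtained by rotating only the part of $Q$ in $\{\|x+p\|\le r\}$. By (8), $\mathrm{TV}(Q,Q_1)\lesssim r$.

The function $D=F_{Q_1}-F_{Q_0}$ is $O(r^3)$ everywhere. Derivatives of order $j\ge1$ of $\nu(\|q+x\|)$ are $O(\|q+x\|^{1-j})$. So within distance $r/2$ of $p'$, $D$ has gradient $O(r^2)$ and Hessian $O(r)$. With $e=\nabla D(p')$, these bounds imply, for all $q\in\mathbb S^m$,

$$D(q)-D(p')\ge\langle e,q-p'\rangle-C_2r\|q-p'\|^2.$$

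For $x'=\exp_{p'}(b)$ with $\|b\|\le1$, applying (6) at $p'$ gives

$$\rho_q(x')-\rho_{p'}(x')\ge-2\langle b,q-p'\rangle+\|b\|\cot(\|b\|)\,\|q-p'\|^2,$$

and $\|b\|\cot\|b\|\ge1/2$. Take $b=e/(4C_2r)$, which is $O(r)$. The normalization of $Q_1+2C_2r\delta_{x'}$ is the required $Q'$. ∎

Fix $p$. By (3), choose $f\in\mathcal C_p$ with $f<1$ and $P[(1-f)^{-1}]\le1-h_p^2(P)+1/n$. Put $\psi=f/(2-f)$, a bounded transform of the kind used by Baraud, Birgé and Sart (2017). Then

$$e^\psi\le(1-\psi)^{-1}=\tfrac12\{1+(1-f)^{-1}\}.$$

By Markov's inequality, $nP_n\psi\le-nh_p^2(P)/2+1/2+x$ with probability at least $1-e^{-x}$. Applying (3) to $P_n$ and $f/2$ gives $1-2h_p^2(P_n)\le1+P_n\psi$. Hence

$$\mathbb P\{H_n(p)\ge nh_p^2(P)-1-2x\}\ge1-e^{-x}.$$

By Lemma 5, $H_n(p)$ and $nh_p^2(P)$ change by $O(1)$ when $p$ moves by $n^{-6}$. A union bound over an $n^{-6}$-net of $\mathbb S^m$ proves (i). Theorem 1, (2) and a union bound over an $n^{-6}$-net of $E(P)$ prove (ii).

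Corollary 1 follows from Theorems 1 and 2. The level and power in Corollary 2 follow by applying Theorem 2 to each sample with $\alpha/k$. Its last claim follows as in Proposition 1, because $h^2$ is subadditive over products. ∎

### A.5 Proof of Theorem 3

We verify the following condition in each case.

**Condition L.** There is $K\ge1$ such that for every integer $N\ge2$ there are $P\in\mathcal P_p$ and an $N$-dimensional space $\mathcal V\subset L^2(P)$ of mean-zero functions with this property: each unit vector of $\mathcal V$ agrees $P$-almost surely with a function $f$ such that $|f|\le N^K$ on $\mathcal M$ and $Qf\ge0$ for all $Q\in\mathcal P_p$.

**Condition L implies the theorem**

We use the random-sign method (see Ingster and Suslina, 2003). Take $N=\lfloor n^{1/(4K)}\rfloor$ and $\varepsilon^2=N^{1/3}/n$, so that $\varepsilon N^K\to0$. For an orthonormal basis $\phi_1,\dots,\phi_N$ of $\mathcal V$ and $\omega\in\{-1,1\}^N$, put

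$$\phi_\omega=N^{-1/2}\sum_j\omega_j\phi_j,\qquad dP_\omega=(1-\varepsilon\phi_\omega)\,dP,\qquad\mathcal A_n=\{P_\omega\}.$$

Let $f_\omega$ be the function given by Condition L for $\phi_\omega$. For large $n$, $P_\omega f_\omega=-\varepsilon$ and $P_\omega f_\omega^2\le3/2$. Apply (4) to $\varepsilon f_\omega/6$, using $(1-u)^{-1}\le1+u+2u^2$ for $|u|\le1/2$. For every distribution $Q$,

$$A^2(P_\omega,Q)\le(1-\varepsilon^2/12)(1-\varepsilon Qf_\omega/6).\tag{15}$$

So $nh_p^2(P_\omega)\ge N^{1/3}/24\ge n^\gamma$ for large $n$, with $\gamma=1/(13K)$.

The likelihood ratio of the mixture with respect to $P^{\otimes n}$ has second moment

$$\mathbb E_{\omega,\omega'}\{1+\varepsilon^2\langle\omega,\omega'\rangle/N\}^n\le\exp\{n^2\varepsilon^4/(2N)\}\to1.$$

So their total variation distance tends to zero. Finally, $Q_n=(1-n^{-2})P+n^{-2}\delta_p$ has $E(Q_n)=\{p\}$ and $\mathrm{TV}(Q_n^{\otimes n},P^{\otimes n})\le1/n$.

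**Case (a)**

Outside a set of zero $(m-1)$-dimensional measure, every cut point of $p$ is joined to $p$ by exactly two minimizing geodesics and is conjugate along neither (Hebda, 1987; see also Angulo Ardoy and Guijarro, 2011, Theorem 2.2). Let $x_*$ be such a point.

*Step 1: coordinates.* Near $(p,x_*)$, we have $d^2(q,x)=\min\{\rho^-(q,x),\rho^+(q,x)\}$ for two smooth branches. Put $\varphi=\rho^+-\rho^-$, so that $\nabla_q\varphi\ne0$. The map $v(x)=-\nabla_q\rho^-(p,x)/2$ is a local inverse of $\exp_p$.

Since $m\ge2$, we can choose a unit vector $b\perp v(x_*)$. The function $\langle b,v(x)\rangle$ has nonzero differential and vanishes along the geodesic with initial vector $v(x_*)$. By the first variation formula, $\varphi(p,\cdot)$ has nonzero derivative along that geodesic at $x_*$. So there is a smooth surface $x(u,w)$, $|u|,|w|\le r_0$, with

$$x(0,0)=x_*,\qquad\varphi(p,x(u,w))=u,\qquad\langle b,v(x(u,w))\rangle=w.$$

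*Step 2: a fixed point.* Let $J=2N+2$, $\eta=c_1/J$ and $\mu=\eta/J$. The small constant $c_1$ is fixed in Step 4, and constants until then do not depend on it. For points $x_j=x(u_j,w_j)$, $j\le J$, define

$$o=\exp_p\Big(-\frac\mu{1-\eta}\sum_jv(x_j)\Big),\qquad P=(1-\eta)\delta_o+\mu\sum_j\delta_{x_j},$$

$$F_k(q)=(1-\eta)d^2(q,o)+\mu\sum_{j\le k}\rho^+(q,x_j)+\mu\sum_{j>k}\rho^-(q,x_j),\qquad0\le k\le J.$$

On a fixed small ball about $p$, the Hessian of each $F_k$ has eigenvalues in $[1,3]$. The minimizer $q_k$ in that ball depends continuously on the $x_j$ and is within $O(\eta)$ of $p$. By the choice of $o$, $q_0=p$. Put $M_k=F_k(q_k)$. Since $F_k-F_{k-1}=\mu\varphi(\cdot,x_k)$,

$$\varphi(q_k,x_k)\le(M_k-M_{k-1})/\mu\le\varphi(q_{k-1},x_k),$$

and both bounds equal $u_k+O(\eta)$.

The function $\bar f=J^{-1}\sum_{k=1}^Jf_{q_k}$ is $O(\eta)$ and has a bounded Lipschitz constant. For a small constant $\epsilon>0$, the continuous map

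$$(u_k,w_k)_{k\le J}\mapsto\big(u_k-(M_k-M_{k-1})/\mu,\ -\epsilon\bar f(x_k)\big)_{k\le J}$$

therefore sends $[-r_0,r_0]^{2J}$ into itself. Take a fixed point, by Brouwer's theorem. Then all $M_k$ are equal, and $w_k=-\epsilon\bar f(x_k)$.

*Step 3: every $q_k$ is a global mean.* For small $\epsilon$, the Lipschitz bound gives $|w_i-w_j|\le|u_i-u_j|$. Hence, when $d(q,p)=O(\eta)$,

$$\varphi(q,x_i)-\varphi(q,x_j)=\{1+O(\eta)\}(u_i-u_j).\tag{16}$$

The gradients of $F_{k-1}$ and $F_{k+1}$ at $q_k$ have norm of order $\mu$. So their values at $q_k$ exceed their minima by an amount of order $\mu^2$. As the minima are all equal, this says

$$-\varphi(q_k,x_k)\asymp\mu\quad(k\ge1),\qquad\varphi(q_k,x_{k+1})\asymp\mu\quad(k<J).\tag{17}$$

By (16) and (17), $u_1>0$ and $u_{k+1}-u_k\asymp\mu$. So $\varphi(q,x_j)$ increases in $j$, and $F_P(q)=\min_kF_k(q)$, whenever $d(q,p)=O(\eta)$. Comparison with $F_P(o)$ shows that every mean of $P$ is within $O(\eta)$ of $p$. Thus $q_0,\dots,q_J\in E(P)$.

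*Step 4: the space $\mathcal V$.* Let $Z=\lim_{\tau\downarrow0}f_{\exp_p(-\tau b)}/(2\tau)$. The limit exists and is bounded by the first variation formula, and $QZ\ge0$ for $Q\in\mathcal P_p$. Since $u_j>0$, we have $Z(x_j)=w_j$. The choice of $o$ then gives $PZ=0$.

The function $Z+\epsilon\bar f$ has mean zero and vanishes at every $x_j$, so it also vanishes at $o$. For $\|c\|_\infty\le1$, the mean-zero function $\Phi_c=\sum_kc_kf_{q_k}$ therefore agrees on the support of $P$ with

$$(J/\epsilon)Z+\sum_{k=1}^J(1+c_k)f_{q_k}.$$

This function is $O(N)$ and has nonnegative mean under every $Q\in\mathcal P_p$.

Restrict $c$ to the $N$ indices $2,4,\dots,2N$. Put $\partial_j\Phi=\{\Phi(x_{j+1})-\Phi(x_j)\}/(u_{j+1}-u_j)$. At the points $x_j$,

$$f_{q_k}=\{\rho^-(q_k,\cdot)-\rho^-(p,\cdot)\}+\min\{0,\varphi(q_k,\cdot)\},$$

and the first term has gradient $O(\eta)$. By (16) and (17), $\partial_jf_{q_k}=1\{j<k\}+O(\eta)$ for $j\ne k$. So for each of the chosen indices $k$,

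$$\partial_{k-1}\Phi_c-\partial_{k+1}\Phi_c=c_k+O(c_1\|c\|_\infty).$$

Fixing $c_1$ small gives $\max_j|\Phi_c(x_j)|\gtrsim\mu\|c\|_\infty$. Hence $\|\Phi_c\|_{L^2(P)}\gtrsim N^{-3}\|c\|_\infty$, and Condition L holds with $\mathcal V=\{\Phi_c\}$.

**Case (b)**

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Represent points by unit vectors, so that $d(q,x)=\arccos|\langle q,x\rangle|$, and let $p=(1,0,\dots,0)$. The function $\arccos^2$ is convex on $[0,1]$, with derivative at most $-2$.

*Step 1: a distribution with two families of means.* First let $k=2$. Let $P^a$ be the law of $X=(\cos a,U\sin a)$, where $U=(U_1,U_2)$ is uniform on the unit sphere of $\mathbb K^2$. Its Fréchet function depends only on $b=d(p,q)$. Denote it by $F_a(b)$, so that $F_a(0)=a^2$.

Suppose $0<a\le\pi/3$ and $b\le\pi/2-a$. Then $\tau=\tan a\tan b\le1$ and

$$\mathbb E|\langle q,X\rangle|=\cos a\cos b\ \mathbb E|1+\tau U_1|.$$

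The last expectation is one in the real case. In the complex case $U_1$ is uniform on the unit disc, and Parseval's identity gives

$$\mathbb E|1+\tau U_1|=\sum_{j\ge0}\binom{1/2}j^2\frac{\tau^{2j}}{j+1}\le1+\frac{7\tau^2}{48}.$$

Here we used that the absolute binomial coefficients with $j\ge2$ are at most $1/8$ and sum to $1/2$. On the other hand, $1/\cos b\ge(1+\tau^2/3)^{1/2}\ge1+0.15\tau^2$, and $0.15>7/48$. By Jensen's inequality, for some $c>0$,

$$F_a(b)\ge a^2+c\tan^2a\tan^2b\qquad(b\le\pi/2-a).\tag{18}$$

For small $a$, the minimum of $F_a$ on $[\pi/2-a,\pi/2]$ exceeds $a^2$. For $a=\pi/3$ it is below $a^2$, because convexity gives

$$F_{\pi/3}(\pi/2)\le\frac{\pi^2}4-\frac{2\pi^2}9\mathbb E|U_1|<\frac{\pi^2}9,$$

where $\mathbb E|U_1|$ is $2/\pi$ or $2/3$. Fix an intermediate $a$ at which this minimum equals $a^2$, and put $P=P^a$. By (18), $p$ is a mean, and so are all points at some distance $b>\pi/2-a$ from $p$.

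For $k>2$, use the same distribution on $\mathbb KP^2\subset\mathbb KP^k$. For $q=(q'\cos\vartheta,q''\sin\vartheta)$ with unit vectors $q'\in\mathbb K^3$ and $q''$, and $\vartheta\in[0,\pi/2]$,

$$F_P(q)\ge F_P(q')+2(1-\cos\vartheta)\,\mathbb E|\langle q',X\rangle|.$$

So the points just found remain means. Together with (18), this also gives, for every $k\ge2$ and some $r>0$,

$$F_P(q)-F_P(p)\gtrsim d^2(p,q)\qquad(d(p,q)\le r).\tag{19}$$

*Step 2: the space $\mathcal V$.* Let $x_\theta=(\cos a,\sin a\cos\theta,\sin a\sin\theta)$, and define $q_\theta$ likewise with $b$ in place of $a$. Then $\rho_{q_{\theta'}}(x_\theta)=\Psi(\theta-\theta')$, where

$$\Psi(\theta)=\arccos^2|\cos a\cos b+\sin a\sin b\cos\theta|.$$

Since $a+b>\pi/2$, the expression inside the modulus has two simple zeros $\pm\theta_0$, with $0<\theta_0<\pi$. The derivative of $\Psi$ has equal nonzero jumps there, and $\Psi$ is smooth on each closed arc between them. Integration by parts shows that its $j$-th Fourier coefficient is a nonzero constant times $j^{-2}\cos(j\theta_0)$, plus $O(j^{-3})$. Also $|\cos j\theta_0|+|\cos(j+1)\theta_0|\ge\sin\theta_0$. So there are $N$ positive frequencies $j\lesssim N$ whose coefficients have modulus $\gtrsim N^{-2}$.

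Let $c(\theta)$ be a unit vector of $L^2(d\theta)$ in the span of these functions $\cos j\theta$. Then $\Phi_c=\int c(\theta)\rho_{q_\theta}\,d\theta$ has a bounded Lipschitz constant, and $\max_\theta|\Phi_c(x_\theta)|\gtrsim N^{-2}$.

Let $G$ be $O(2)$ or $U(2)$, acting on the second and third coordinates, with Haar probability $dg$. Average $\Phi_c(g^{-1}\cdot)$ over a ball about the identity whose radius is a small multiple of $N^{-2}$. The result is linear in $c$ and has the form

$$\tilde\Phi_c=\int_G\tilde c(g)\rho_{gq_0}\,dg,\qquad\int_G\tilde c\,dg=0,\qquad\|\tilde c\|_\infty\lesssim N^8.$$

Its Lipschitz constant is bounded, and its maximum modulus on the support of $P$ is still $\gtrsim N^{-2}$. This support is a sphere of dimension at most three, so $\|\tilde\Phi_c\|_{L^2(P)}\gtrsim N^{-5}$.

Every $gq_0$ is a mean, so $P\tilde\Phi_c=0$. Since $G$ is transitive on the support, $\int_G\rho_{gq_0}\,dg=a^2=\rho_p$ there. Hence $\tilde\Phi_c$ agrees on the support with

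$$\int_G\{\tilde c(g)+\|\tilde c\|_\infty\}f_{gq_0}\,dg.\tag{20}$$

This proves Condition L.

*Step 3: points near $p$.* Let $Q$ have a mean $p'$ with $d(p,p')\le r$, and suppose $h(P_\omega,Q)\le\varepsilon$. Then $\mathrm{TV}(P,Q)\lesssim\varepsilon$. By (19), for some $c>0$,

$$F_Q(p)-\min F_Q\le C\varepsilon\,d(p,p')-c\,d^2(p,p')\lesssim\varepsilon^2.$$

By (20), enlarging $K$ if necessary, $f_\omega$ is a positive mixture of functions $f_q$ with total weight at most $N^K$. So $Qf_\omega\ge-CN^K\varepsilon^2$. Since $\varepsilon N^K\to0$, (15) gives $h^2(P_\omega,Q)\ge\varepsilon^2/25$ for large $n$. This bound is trivial if $h(P_\omega,Q)>\varepsilon$. The last claim of the theorem follows.

**Case (c)**

Let $P$ be uniform on a great circle $\{x_\theta\}$ orthogonal to $p$. Since $d(q,x)+d(q,-x)=\pi$, every point of the sphere is a median. The kernel $d(x_\theta,x_0)=|\theta|$ on $[-\pi,\pi]$ has Fourier coefficients of order $j^{-2}$ at odd $j$.

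Let $c$ range over the span of $\cos j\theta$ for the first $N$ odd integers $j$. Then $\Phi_c=\int c(\theta)\rho_{x_\theta}\,d\theta$ has mean zero, and $\|\Phi_c\|_{L^2(P)}\gtrsim N^{-2}\|c\|_2$. On the circle, $\Phi_c$ agrees with $\int\{c(\theta)+\|c\|_\infty\}f_{x_\theta}\,d\theta$. As $\|c\|_\infty\lesssim\sqrt N\|c\|_2$, Condition L holds. ∎

### A.6 Proof of Corollary 3

Round spheres of any radius admit adaptive tests by Corollary 2, since rescaling the metric does not change $\mathcal P_p$.

For (i), suppose a closed surface admits adaptive tests. By Theorem 3(a), every cut locus has zero length. Each cut locus is connected, so it is a single point. Then the surface is homeomorphic to $\mathbb S^2$, and all geodesics from any given point have the same first conjugate point. By Green (1963), a surface with this property has constant curvature.

For (ii), take a shortest noncontractible loop based at $p$. Both of its halves are minimizing geodesics, so its midpoint is a cut point. The loop lifts to a minimizing geodesic in the universal cover, so the midpoint is not conjugate along it. Thus $\exp_p$ is a local diffeomorphism at a point of the tangent cut locus. The tangent cut locus is a continuous radial graph over the unit sphere, so each of its nonempty relatively open subsets has positive $(m-1)$-dimensional measure. Theorem 3(a) applies.

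For (iii), the shape space is $\mathbb CP^{k-2}$. It is a round sphere when $k=3$, and Theorem 3(b) applies when $k\ge4$. ∎
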